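# When does acyclicity in every context give a causal order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal models with a context variable are commonly required to be acyclic within each context. This suggests that their variables can be generated one after another. For an endogenous context the suggestion is circular: the order depends on the context, and the context may depend on the variables being ordered. We ask when this circularity can be resolved for the weakly context-acyclic models of Günther et al. For continuously differentiable mechanisms, under a positivity assumption, we give a necessary and sufficient condition on the descriptive graphs. The condition always holds for a binary context, whatever the number of variables. With three contexts the failure can be complete: the interventional distributions can be at total variation distance arbitrarily close to 1 from those of every stepwise procedure, even one with hidden confounders and an adaptive order. If each of $k$ contexts is described by an acyclic system of equations, the worst-case distance for Lipschitz mechanisms is exactly $1-1/k$. In particular, the binary result fails without differentiability.

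## 1 Introduction

Acyclicity gives a structural causal model (SCM) a direct interpretation. Each variable is produced once, from variables that already exist, and no equilibrium has to be found. Systems whose causal directions change between regimes have cyclic union graphs. One hopes to keep this interpretation for them by asking for acyclicity within each regime.

Günther et al. [1] study such systems when the context indicator $R$ is itself driven by system variables. They formulate two conditions. *Weak context-acyclicity* asks that the descriptive graph of every context be acyclic. *Strong context-acyclicity* also forbids union cycles among the ancestors of $R$.

Under the strong condition, one can generate the ancestors of $R$, then $R$, and then the remaining variables in the order that $R$ selects. Under the weak condition this recipe may not start. The context can be a summary of the whole state, such as a label "drought" computed from the same variables whose causal directions differ between drought and normal conditions.

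We therefore ask: **if every context is acyclic, can the system be generated one variable at a time?** The answer depends on the number of contexts and on the regularity of the mechanisms.

Our contributions are the following. (1) We define an obstruction in the descriptive graphs, called a deadlock. Its absence is necessary and sufficient for all smooth positive models conforming to these graphs to be generated stepwise. (2) We show that two contexts never admit a deadlock, as a special case of a statement for any number of contexts. (3) We construct smooth models with three contexts that experiments distinguish almost perfectly from every stepwise procedure. (4) We determine the exact worst case, $1-1/k$, when each context is described by acyclic equations, and we show that smoothness saves at most one context.

## 2 Related work

Descriptive graphs and the two acyclicity conditions are introduced in [1] and studied further in [2]. These works concern Markov properties and discovery. In econometrics, models with endogenous regimes are studied under the name of coherency [7, 8], where the question is whether a unique solution exists. All our counterexamples are uniquely solvable.

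The gap between unique solvability and stepwise generation goes back to Witsenhausen [3]; see [4] for deadlock-freeness and [5] for the connection to SCMs. Value-dependent orders also appear in contingent Bayesian networks [6]. In quantum foundations, the basic uniquely solvable system with no first variable is the Araújo–Feix/Baumeler–Wolf process [9]. Example 3.2 is a smooth version of it. Our generators follow the notion of causal correlations [10], and our lower bounds use the method of causal inequalities, which examines the first variable produced.

The closest results concern finite deterministic processes. Dourdent et al. [11] characterize the stepwise ones by a recursion on their function tables. Tselentis and Baumeler [12] use a single causal graph. They give one sufficient condition for a causal order, namely that all cycles are chordless, and another for its failure. Wang et al. [13] complete the characterization of the graphs of such processes, and show that one graph can carry both behaviors.

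Our criterion uses the family of context-specific graphs together with the parents of $R$, and it is necessary and sufficient. Its necessity proof uses a smooth form of the "select one child" mechanisms of [12]. It is known that finite processes with two *variables* are causally ordered (see [11]). Our result concerns two *contexts* and arbitrarily many variables, and it allows chorded cycles. We know of no earlier bounds in terms of the number of contexts.

## 3 Formal description

**Preliminaries.** There are real system variables $X=(X_v)_{v\in V}$, with $V=[n]$, and an indicator $R$ with values in $[k]$. They satisfy

$$X_v=f_v(X,R,\eta_v),\qquad R=f_R(X,\eta_R),$$

with measurable mechanisms and independent noises. Each mechanism reads only its parents, and no node is its own parent. We write $A$ for the parents of $R$ and $D$ for its children in the union graph. Mechanisms are written so that $f_R$ reads only $X_A$, and only the nodes in $D$ read $R$.

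An **intervention** is a hard intervention on a possibly empty set of system variables. The other system variables are called **free**. All models are assumed uniquely solvable for every noise value and every intervention.

### 3.1 Descriptive graphs and stepwise generation

Let $S_r$ be the support of $P(X\mid R=r)$, with $S_r=\emptyset$ if $P(R=r)=0$. The **descriptive graph** $G^{\mathrm{descr}}_{R=r}$ of [1] contains the edges from $A$ to $R$ and from $R$ to $D$. An edge $u\to v$ between system variables is absent exactly when the following holds: for every noise value $e$, the function $f_v(\cdot,r,e)$ agrees at any two points of $\operatorname{supp}P(X_{\mathrm{Pa}(v)}\mid R=r)$ that differ only in coordinate $u$.

Suppose that the nodes in a set $B$ have received values. A node $v\notin B$ is **ready** if, with these values fixed and for every noise value, its mechanism is constant in the nodes outside $B$. A model is **stepwise** if there is a measurable rule that, from the values produced so far, always names a ready node to produce next. The rule must work for all noise values and all interventions.

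Being stepwise is a property of the equations. To compare distributions, we allow a larger class of explanations.

**Definition 3.1.** A **generator** $Q$ first draws a latent variable $L$ with an arbitrary law. It then repeatedly chooses a new node and proposes a value for it, as a measurable function of $L$ and the history. If the node is an intervention target, the proposal is overwritten. The generator learns about a target only when it reaches it. The **order defect** of a model $M$ is

$$\Delta(M)=\inf_Q\ \sup_\iota\ d_{\mathrm{TV}}\big(P_M^\iota,Q^\iota\big)\in[0,1],$$

where $P_M^\iota$ and $Q^\iota$ are the laws of $(X,R)$ under the intervention $\iota$.

Generators include all acyclic SCMs with hidden confounders, all mixtures of these over different orders, and all stepwise models. In particular, stepwise models have $\Delta=0$.

### 3.2 Two examples

Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The noises below are Gaussian.

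**Example 3.1 (a context that comes last).** Let

$$T=\eta_T,\qquad X=\theta(T-1)\,Y+\eta_X,\qquad Y=\theta(-T-1)\,X+\eta_Y.$$

Put $R=1$ if $T+\tanh(X+Y)>0$, and $R=2$ otherwise. Context 1 has no edge $X\to Y$, and context 2 has no edge $Y\to X$. The union cycle between $X$ and $Y$ lies among the parents of $R$, so only the weak condition holds. The model is nevertheless stepwise, because $X$ or $Y$ is ready once $T$ is known.

**Example 3.2 (no first variable).** With indices modulo 3, let

$$X_i=\theta(-X_{i+1})\,\theta(X_{i+2})+\eta_i .$$

At most one of the three products is nonzero. Let $R$ report an index $i$ for which the other two vanish, as in Lemma C.2. In context $i$, all edges between system variables point into $X_i$. Every context is acyclic, yet no node is ready at the start.

### 3.3 Assumptions

A model is **weakly context-acyclic** if all its descriptive graphs are acyclic.

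It is **positive** if $X$ has a Lebesgue density and $x\in S_{f_R(x,e)}$ for all $x\in\mathbb R^n$ and all $e$. Thus a context restricts the support only through the mechanism of $R$. Some such assumption is needed, because descriptive graphs say nothing about states outside the supports.

It is **smooth** if $f_v(\cdot,e)$ is $C^1$ for all $v\in V\setminus D$ and all $e$. No regularity is required of $R$ or its children.

Finally, a weakly context-acyclic model is **context-recursive** if, for each $r$, there are mechanisms $(g^r_v)_{v\in V}$ with an acyclic graph such that $f_v(x,r,e)=g^r_v(x,e)$ for all $x\in S_r$ and all $e$. This is an additional requirement. The descriptive graph only compares points along coordinate lines, and such lines need not link the different parts of a support.

## 4 Stepwise generation with endogenous context variables

### 4.1 Method

Let $\mathcal G=(G_1,\dots,G_k)$ be DAGs on $V\cup\{R\}$ with the same edges at $R$. Again $A$ denotes the parents of $R$, and $\mathrm{Pa}_r(v)$ denotes the parents of $v$ in $G_r$ other than $R$. A model **conforms** to $\mathcal G$ if $G^{\mathrm{descr}}_{R=r}\subseteq G_r$ whenever $P(R=r)>0$.

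We use a greedy procedure that postpones the context for as long as possible.

> **Algorithm 1.**
> 1. While some node of $V\setminus D$ is ready, produce the one with the smallest index.
> 2. Produce $R$, with value $r$.
> 3. Produce the remaining nodes in a topological order of $G_r$.

The difficulty is that step 1 might stop before all parents of $R$ exist. The following object describes how this can happen.

**Definition 4.1.** Let $W\subseteq V$ be nonempty, and let each $v\in W$ be given a nonempty set $P_v\subseteq W$. Call $U\subseteq W$ **$A$-disjoint** if the sets $P_v\cap A$, for $v\in U$, are pairwise disjoint. The family $(P_v)_{v\in W}$ is a **deadlock** of $\mathcal G$ if for every $A$-disjoint $U$ there is a single $r$ with

$$P_v\subseteq \mathrm{Pa}_r(v)\qquad\text{for all }v\in U.$$

One should think of $v$ as waiting for $P_v$. Dependencies that share no parent of $R$ can be activated without disagreeing about the context, so one graph must contain them all.

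In Example 3.2, take $P_i$ to be the other two variables. The $A$-disjoint sets have at most one element, so this is a deadlock.

### 4.2 Theoretical results

**Soundness and completeness.** The absence of a deadlock is exactly the condition needed.

**Theorem 1.** *For any $\mathcal G$ as above, the following are equivalent.*

*(a) $\mathcal G$ has no deadlock.*

*(b) Every smooth positive model that conforms to $\mathcal G$ is stepwise, by Algorithm 1.*

*(c) Every smooth positive model that conforms to $\mathcal G$ has $\Delta=0$.*

The proof is in Appendices A and C.2. It has three parts. **(i)** A nonconstant $C^1$ function has a set of arguments whose partial derivatives, at suitable values of these arguments, stay nonzero whatever the other arguments are. **(ii)** If step 1 stops early, these sets yield a deadlock. **(iii)** Every deadlock is realized by an additive Gaussian noise model that violates a causal inequality.

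**Remark 4.1.** Strong context-acyclicity excludes deadlocks in the descriptive graphs. If $W\cap A=\emptyset$, then $U=W$ is $A$-disjoint, which puts a cycle in a single context. Otherwise, following the sets $P_v$ backward from a node of $W\cap A$ finds a union cycle among the ancestors of $R$.

**Binary contexts.** The next condition allows union cycles among the ancestors of $R$.

**Theorem 2.** *Let $\pi_r$ be a topological order of $G_r$. Suppose that, for all $v\in V$ and $s\in[k]$, the set $\mathrm{Pa}_s(v)$ precedes $v$ in all but at most one of $\pi_1,\dots,\pi_k$. Then $\mathcal G$ has no deadlock.*

The proof, in Appendix B, uses the Knaster–Kuratowski–Mazurkiewicz lemma. It finds $k$ nodes with disjoint sets $P_v$, each of which rules out a different context.

Since $\mathrm{Pa}_s(v)$ always precedes $v$ in $\pi_s$, the hypothesis is automatic for $k=2$.

**Corollary 4.1.** *Every smooth, positive, weakly context-acyclic model with a binary context is stepwise.*

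Example 3.2 shows that "at most one" in Theorem 2 cannot be replaced by "at most two".

## 5 Worst-case study

A deadlock might affect only rare states, so that some stepwise model remains a good approximation. With three contexts there is no such guarantee.

**Theorem 3.** *For every $m\ge1$ and $\delta>0$ there is a positive, weakly context-acyclic model with three contexts, $9m$ system variables, $C^\infty$ system mechanisms and additive Gaussian noise, such that*

$$\Delta\ \ge\ 1-(5/6)^m-\delta .$$

The proof is in Appendix C.3. It stacks $m$ obstructions so that they share the same three contexts. It relies on the fact that descriptive graphs compare points only along coordinate lines. Context-recursiveness removes this freedom and leads to a bound that depends only on $k$.

**Theorem 4.** *Consider positive, context-recursive models with at most $k\ge2$ contexts.*

*(a) Every such model has $\Delta\le 1-1/k$.*

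*(b) Over those with Lipschitz system mechanisms and additive Gaussian noise, the supremum of $\Delta$ equals $1-1/k$.*

*(c) Over those with $C^\infty$ system mechanisms and additive Gaussian noise, the supremum is at least $1-1/(k-1)$.*

The proof is in Appendix C.4. The generator in (a) guesses the context at random. By (b), no use of latent variables or adaptive ordering improves on this guess in the worst case. The case $k=2$ shows that Theorem 1 and Corollary 4.1 become false if $C^1$ is weakened to Lipschitz.

The table collects the suprema of $\Delta$ over positive models.

| Class | $k=2$ | $k\ge3$ |
|---|---|---|
| Smooth, weakly context-acyclic | $0$ | $1$ |
| Lipschitz, context-recursive | $1/2$ | $1-\frac1k$ |
| Smooth, context-recursive | $0$ | between $1-\frac1{k-1}$ and $1-\frac1k$ |

## 6 Discussion and conclusion

For smooth positive systems with a binary indicator, such as normal versus anomalous, acyclicity in each context has its expected meaning. The variables can be produced one at a time, even if the indicator is known only at the end. With three or more contexts this conclusion needs a further condition, and the absence of a deadlock is the weakest one that can be stated in terms of the graphs to which a model conforms.

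**Limitations.** For smooth context-recursive models with $k\ge3$, we determine the worst case only up to one context. We assume positivity and do not consider interventions on $R$ itself. The order defect is a worst case over experiments, and it cannot be witnessed by the observational distribution alone. The criterion takes oriented descriptive graphs as input, and we do not address how to learn them.

**Future work.** It remains to close the gap in the last row of the table and to determine the complexity of finding a deadlock. For fixed $k$, a proposed deadlock can be checked in polynomial time. A set $U$ that fits no context has a subset of size at most $k$ that fits none, obtained by keeping one offending node per context.

## A Proof of soundness

**Lemma A.1.** *In a smooth positive model, let $u\in V$ and $v\in V\setminus D$, and suppose that $u\to v$ is absent from $G^{\mathrm{descr}}_{R=r}$. Then $\partial_uf_v(x,e)=0$ for all $x\in S_r$ and all $e$.*

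*Proof.* Call $x\in S_r$ isolated if it is isolated in the intersection of $S_r$ with the line through $x$ in direction $u$. The isolated points form a Borel set that meets each such line in a countable set, so they form a Lebesgue null set. Since $P(X\mid R=r)$ has a density, the other points are dense in $S_r$.

At a point that is not isolated, $f_v(\cdot,e)$ takes the same value along a sequence that approaches the point in direction $u$. Hence $\partial_uf_v=0$ there. Continuity extends this to $S_r$. ∎

**Lemma A.2.** *Let $h:\mathbb R^d\to\mathbb R$ be $C^1$ and nonconstant. There are a nonempty $P\subseteq[d]$ and $y\in\mathbb R^P$ such that $\partial_uh(x)\ne0$ for all $u\in P$ and all $x$ with $x_P=y$.*

*Proof.* Choose $x^0$ at which the number of nonzero partial derivatives is largest. Let $P$ be their index set and put $y=x^0_P$. The set

$$O=\{x:\partial_uh(x)\neq0\text{ for all }u\in P\}$$

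is open. By maximality, all other partial derivatives vanish on $O$. So on every open box in $O$, both $h$ and $\nabla h$ are functions of $x_P$ alone.

It follows that $\{x:x_P=y,\ \nabla h(x)=\nabla h(x^0)\}$ is open in the affine space $\{x_P=y\}$. It is also closed and nonempty, so it is the whole affine space. ∎

**Proof of Theorem 1, (a) ⇒ (b) ⇒ (c).** Let $M$ conform to $\mathcal G$. A deadlock of the descriptive graphs of $M$ is also a deadlock of $\mathcal G$, because adding edges and enlarging $A$ only weaken Definition 4.1. For step 1 we may therefore take the $G_r$ to be the descriptive graphs, and $A$ and $D$ to be those of $M$.

*Step 1 produces all of $A$.* Suppose that step 1 stops with values $z_B$ on $B\subseteq V$. Put $W_0=V\setminus B$, and assume that $W_0\cap A\ne\emptyset$.

No $v\in W_0\setminus D$ is ready. So there is $e_v$ for which $f_v(z_B,\cdot,e_v)$ is nonconstant on $\mathbb R^{W_0}$. Lemma A.2 gives a nonempty $P_v\subseteq W_0$ and values $y_v$. For $v\in W_0\cap D$ put $P_v=\emptyset$. We claim:

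$$\text{every $A$-disjoint }U\subseteq W_0\text{ has an $r$ with }P_v\subseteq\mathrm{Pa}_r(v)\text{ for all }v\in U.\tag{1}$$

By disjointness, there is $x_A$ that agrees with $z_B$ on $A\cap B$, and with $y_v$ on $A\cap P_v$ for all $v\in U\setminus D$. Put $r=f_R(x_A,e)$ for any $e$. Given $v\in U\setminus D$, extend $x_A$ to a point $x$ with $x_B=z_B$ and $x_{P_v}=y_v$. Positivity gives $x\in S_r$. Since $\partial_uf_v(x,e_v)\neq0$ for all $u\in P_v$, Lemma A.1 gives $P_v\subseteq\mathrm{Pa}_r(v)$. This proves (1).

Next we remove the empty sets. Start from $Z=\emptyset$, and repeatedly add to $Z$ a node $v\in W_0\setminus Z$ with $P_v\subseteq Z$, for as long as possible. We show that $Z\cap A=\emptyset$.

Otherwise, let $a$ be the first node of $A$ that is added, and let $U$ consist of the nodes added up to and including $a$. Then $P_v\cap A=\emptyset$ for all $v\in U$, so (1) gives a context $r$. Each node of $U$ is a child of $R$ or has a $G_r$-parent that was added earlier. Hence $a$ is a descendant of $R$ in $G_r$, and the edge $a\to R$ closes a cycle. This is impossible.

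Thus $W=W_0\setminus Z$ is nonempty. For $v\in W$, the set $P_v\setminus Z$ is a nonempty subset of $W$, and it has the same intersection with $A$ as $P_v$. By (1), these sets form a deadlock, contrary to (a).

*Steps 2 and 3 use ready nodes.* We now know that $A\subseteq B$, so $R$ is ready. If it receives the value $r$, positivity shows that the whole slice $\{x:x_B=z_B\}$ lies in $S_r$. On this slice, $f_v(\cdot,r,e)$ is constant along every line in a direction $u\notin\mathrm{Pa}_r(v)$. It therefore depends only on $\mathrm{Pa}_r(v)$, and each node in step 3 is ready at its turn.

For $v\in V\setminus D$, the set of $z_B$ at which $v$ is ready is closed, by continuity. So Algorithm 1 is a measurable rule. The values $z_B$ were arbitrary, so the argument covers all interventions. This proves (b). Running Algorithm 1 with $L=\eta$ gives (c). ∎

## B Proof of Theorem 2

We use the following lemma [15]. Let $K_1,\dots,K_k$ be closed subsets of the simplex $\{t\in\mathbb R^k_{\geq0}:\sum_r t_r=1\}$. If every $t$ lies in some $K_r$ with $t_r>0$, then $\bigcap_rK_r\ne\emptyset$. Our use of it is in the spirit of Scarf's argument for several linear orders [16].

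Suppose that $(P_v)_{v\in W}$ is a deadlock. Say that $v$ *violates* $r$ if some element of $P_v$ does not precede $v$ in $\pi_r$. Singletons are $A$-disjoint, so each $P_v$ lies in some $\mathrm{Pa}_s(v)$. By hypothesis, each $v$ violates at most one index.

Let $\rho_r(v)\geq1$ be the position of $v$ in $\pi_r$. For $t$ in the simplex put

$$\mu_t(v)=\max_r\ t_r\,\rho_r(v)>0,$$

and call $v\in W$ *$t$-minimal* if it minimizes $\mu_t$ over $W$. We use the following observation twice.

> $(*)$ There is no $u\in W$ such that, for every $q$ with $t_q>0$, $u$ precedes some $t$-minimal node in $\pi_q$.

Indeed, each term $t_q\rho_q(u)$ would be strictly smaller than $\min_W\mu_t$, and so would $\mu_t(u)$.

Let $K_r$ be the set of $t$ for which some $t$-minimal node violates $r$. It is a finite union of closed sets. If $v$ is $t$-minimal, then $(*)$, applied to an element of $P_v$, shows that $v$ violates some $r$ with $t_r>0$. The lemma therefore gives one point $t$ and $t$-minimal nodes $v_1,\dots,v_k$ such that $v_r$ violates $r$. These nodes are distinct.

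Suppose that $u\in P_{v_r}\cap P_{v_s}$ with $r\neq s$. Then $u$ precedes $v_r$ in every order other than $\pi_r$, and it precedes $v_s$ in $\pi_r$. This contradicts $(*)$.

So $U=\{v_1,\dots,v_k\}$ is $A$-disjoint. Definition 4.1 gives an $r$ with $P_{v_r}\subseteq\mathrm{Pa}_r(v_r)$. But $v_r$ violates $r$, a contradiction. ∎

## C Constructions and lower bounds

### C.1 Common tools

All constructions have the form

$$X=h(X)+\eta,\qquad \eta\sim\mathcal N(0,\varepsilon^2I),\tag{2}$$

with $h$ bounded and Lipschitz, and with an indicator that has no children. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$.

**Lemma C.1.** *Suppose that $h$ is bounded and $C^1$, and that the graph $\{u\to v:\partial_uh_v(x)\ne0\}$ is acyclic for every $x$. Then (2) is uniquely solvable for every noise value and every intervention.*

*Proof.* Restrict to the free coordinates. A solution exists by Brouwer's theorem, since $h$ is bounded. At each point, the Jacobian of $x\mapsto x-h(x)$ is unitriangular after a reordering of the variables, so all its principal minors equal 1. By the Gale–Nikaidô theorem [14], a differentiable map on a closed box is injective if all principal minors of its Jacobian are positive everywhere. Applying this to large boxes gives uniqueness. ∎

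**Lemma C.2.** *Suppose that (2) is uniquely solvable for every noise value. Let closed sets $C_1,\dots,C_k$ cover $\mathbb R^n$. One can add a childless indicator $R$ so that the model is positive and $S_r\subseteq C_r$. If membership in the $C_r$ depends only on $x_A$, then $f_R$ reads only $x_A$.*

*Proof.* The map $x\mapsto x-h(x)$ is a Lipschitz bijection that sends $X$ to $\eta$. It maps null sets to null sets, so $X$ has a density. It is open by invariance of domain, so $X$ has full support.

Let $C'_r$ be the closure of the interior of $C_r$. These sets still cover $\mathbb R^n$, because the finitely many boundaries $\partial C_r$ are nowhere dense. Let $\eta_R$ be a uniformly random ordering of $[k]$, and let $R$ be the first $r$ in this ordering with $X\in C'_r$. Then $S_r=C_r'$, and the claims follow. ∎

We use one consequence repeatedly. Suppose that $h=g^r$ on $C_r$, where each $g^r_v$ is continuous and reads only arguments of $h_v$. By continuity, $h_v=g_v^r$ on the support of those arguments given $R=r$. So the descriptive edges between system variables in context $r$ are edges of $g^r$.

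To bound $\Delta$ from below, we choose $\iota$ uniformly from a finite set of interventions and attach a success event $E_\iota$ to each. Then

$$\Delta(M)\ \ge\ \mathbb E_\iota\,P_M^\iota(E_\iota)-\sup_Q\ \mathbb E_\iota\,Q^\iota(E_\iota).\tag{3}$$

Since $L$ is independent of $\iota$, it suffices to bound the last term for a fixed value of $L$.

### C.2 Proof of completeness in Theorem 1

We show that (c) implies (a). Given a deadlock, put

$$h_v(x)=\prod_{u\in P_v}\varphi(x_u-10v)\quad(v\in W),\qquad h_v=0\quad(v\notin W).$$

*The model.* Define

$$U(x)=\{v\in W:\ |x_u-10v|<4\text{ for all }u\in P_v\cap A\}.$$

This set is $A$-disjoint, since the intervals belonging to different $v$ are disjoint. If $v\notin U(x)$, then $h_v$ vanishes near $x$. Let

$$C_r=\{x:\ P_v\subseteq \mathrm{Pa}_r(v)\text{ for all }v\in U(x)\}.$$

These sets are closed and depend only on $x_A$. They cover $\mathbb R^n$ by Definition 4.1.

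At a point of $C_r$, the graph of the Jacobian of $h$ lies in $G_r$, so Lemma C.1 applies. On $C_r$, every $h_v$ with $v\in W$ and $P_v\not\subseteq\mathrm{Pa}_r(v)$ vanishes. Lemma C.2 therefore gives a smooth positive model that conforms to $\mathcal G$.

*The experiment.* Choose $v\in W$ and $b\in\{0,1\}$ uniformly. Set all nodes of $W\setminus\{v\}$ to $10vb$. Then $X_v=b+\eta_v$. Success means that $\mathbf 1\{X_v>1/2\}=b$, which in the model has probability tending to 1 as $\varepsilon\to0$.

A generator meets no target before its first node of $W$. This node and the value proposed for it are therefore independent of $(v,b)$. So the generator fails with probability at least $1/(2|W|)$. By (3), $\Delta>0$ for small $\varepsilon$. ∎

### C.3 Proof of Theorem 3

*The model.* There are $m$ levels. Each has nine variables, divided into three groups of three. Let $N_{\ell,r}$ be the six variables of level $\ell$ outside group $r$. Assign the six numbers $10,20,\dots,60$ to the symbols $t_{r,\sigma}$, where $r\in[3]$ and $\sigma=\pm1$. Put

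$$\gamma_\ell=\sum_{r,\sigma}\ \prod_{u\in N_{\ell,r}}\varphi\big(3(x_u-t_{r,\sigma})\big),\qquad \Gamma_\ell=\prod_{j<\ell}\gamma_j .$$

For $v$ in group $r$ of level $\ell$, let

$$h_v=\Gamma_\ell\sum_{\sigma=\pm1}\sigma\prod_{u\in N_{\ell,r}}\varphi(x_u-t_{r,\sigma}).$$

We call level $\ell$

- *$(r,\sigma)$-near* if at least five variables of $N_{\ell,r}$ are at distance less than 4 from $t_{r,\sigma}$;
- *$(r,\sigma)$-passable* if all six are at distance less than 1 from $t_{r,\sigma}$.

Since $5+5>9$, a level is near for at most one pair $(r,\sigma)$. Also, $\gamma_\ell\neq0$ only if level $\ell$ is passable for some pair.

The mechanisms of group $r$ vanish in a neighborhood of $x$ unless their level is $(r,\sigma)$-near for some $\sigma$. So within each level, the edges of the Jacobian point into at most one group, from the other two. All other edges point to later levels. Lemma C.1 applies.

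*The contexts.* Put $\chi(x)=r$ if the first level that is not passable is $(r,\sigma)$-near for some $\sigma$. Put $\chi(x)=1$ in all other cases. Apply Lemma C.2 to the closures $C_s$ of the sets $\{\chi=s\}$.

Let $v$ be in group $r$ of level $\ell$, and let $s\ne r$. We claim that context $s$ has no descriptive edge from $N_{\ell,r}$ to $v$.

The support of the arguments of $h_v$ in context $s$ lies in the closure of the projection of $\{\chi=s\}$ to these arguments. Take $y,y'$ in this closure that differ in one coordinate of $N_{\ell,r}$. If $h_v$ vanishes at both, there is nothing to prove, so assume $h_v(y)\ne0$. Then, at both $y$ and $y'$, all earlier levels are passable and level $\ell$ is $(r,\sigma)$-near, for one and the same $\sigma$.

These are open conditions on the arguments of $h_v$. At a point $x$ that satisfies them and has $\chi(x)=s$, level $\ell$ must be passable, since otherwise $\chi(x)=r$. It is then $(r,\sigma)$-passable, by uniqueness of the near pair. Passing to limits, all six coordinates of both $y$ and $y'$ are within distance 1 of $t_{r,\sigma}$. Hence $h_v(y)=\sigma\Gamma_\ell=h_v(y')$, which proves the claim.

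In context $s$, every edge thus points to a later level, into group $s$ from another group of the same level, or into $R$. The model is weakly context-acyclic.

*The experiment.* Choose $(r_\ell,\sigma_\ell)$ uniformly and independently for each level. Set all variables of $N_{\ell,r_\ell}$ to $t_{r_\ell,\sigma_\ell}$. Then all $\gamma_\ell$ equal 1, and the free variables of level $\ell$ equal $\sigma_\ell$ plus noise. Success means that every free variable has the sign $\sigma_\ell$ of its level. In the model, its probability tends to 1 as $\varepsilon\to0$.

Consider a moment at which a generator enters a level $\ell$ for the first time. Its history depends only on the choices for levels already entered. Given this history, $(r_\ell,\sigma_\ell)$ is still uniform. So with conditional probability at least $\frac13\cdot\frac12$, the chosen node is free and the proposed value does not have sign $\sigma_\ell$.

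There are $m$ such moments, so the generator succeeds with probability at most $(5/6)^m$. The theorem follows from (3). ∎

### C.4 Proof of Theorem 4

**Part (a).** Let $L=(J,\eta)$, with $J$ uniform on $[k]$ and independent of the noises $\eta$. Produce the system variables from $g^J$ in a topological order, and then produce $R$ from $f_R$.

Fix an intervention, and let $(x,r)$ be the solution of the model for the same $\eta$. By positivity, $x\in S_r$. So $x$ also solves the intervened acyclic system $g^r$, whose solution is unique. On the event $J=r$, which has probability $1/k$, the generator outputs exactly $(x,r)$. This coupling gives $d_{\mathrm{TV}}\le1-1/k$.

**Parts (b) and (c).** Part (c) is trivial for $k=2$. For $K\geq2$ we construct models with $\Delta$ approaching $1-1/K$ or more. They have $K$ contexts in the Lipschitz case and $K+1$ contexts in the smooth case.

*The model.* There are $m$ levels. Each has variables $a_1,\dots,a_K$, and a variable $c_e$ for every two-element set $e\subseteq[2K]$. Suppressing the level index, put

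$$\alpha_r=\theta(a_r-2),\qquad \lambda_r=\theta(a_r-3)\sum_{j=1}^{2K}\prod_{e\ni j}\varphi(c_e-10r),\qquad \gamma=\prod_{r=1}^K\theta(2-a_r).$$

Let $\Gamma$ be the product of the $\gamma$ of all earlier levels. Define

$$h_{c_e}=\Gamma\,H(\alpha),\qquad h_{a_s}=\Gamma\sum_{r\ne s}\lambda_r .$$

For (b) take $H(\alpha)=\max_r\alpha_r$. For (c) take $H(\alpha)=1-\prod_r(1-\alpha_r)$.

Two facts hold in every level.

- At most one $\lambda_r$ is nonzero, because any two indices $j,j'$ lie in a common $e$.
- If $\lambda_r\ne0$, then $\alpha_r=H(\alpha)=1$.

*Unique solvability.* Fix the noises and an intervention. We proceed level by level, so that $\Gamma$ is known. Let $w^0$ be the solution for the level when all $\lambda_r$ are replaced by zero; that system is acyclic.

Let $w$ be a solution of the actual equations. If all $\lambda_r(w)$ vanish, then $w=w^0$. Suppose instead that $\lambda_r(w)\ne0$. Then $h_{a_r}(w)=0$, so $a_r$ has the same value in $w$ and $w^0$. Hence $H=1$ in both, all $c_e$ agree, and $\lambda_r(w)=\lambda_r(w^0)$.

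There is thus only one candidate. It is $w^0$ if all $\lambda_r(w^0)$ vanish. If $\lambda_r(w^0)\neq0$, it is $w^0$ with $\Gamma\lambda_r(w^0)$ added to each free $a_s$ with $s\ne r$. By the two facts above, this candidate is a solution.

*The contexts.* For $r\in[K]$, define in every level

$$g^r_{a_r}=0,\qquad g^r_{c_e}=\Gamma\alpha_r,\qquad g^r_{a_s}=\Gamma\lambda_r\quad(s\neq r).$$

This system is acyclic: within a level, $a_r$ comes first, then the $c_e$, then the other $a_s$. Define a further acyclic system by $g^{K+1}_{a_s}=0$ and $g^{K+1}_{c_e}=\Gamma H(\alpha)$.

Call a level *quiet* if all its $a_r$ are less than 2. On a quiet level, $h$ and all the $g^r$ vanish. They also vanish on every level after the first non-quiet one, because $\Gamma=0$ there. So only the first non-quiet level, if there is one, needs to be compared.

- If $\lambda_r\ne0$ on that level, then $h=g^r$.
- If all its $\lambda_r$ vanish, then $h=g^{K+1}$. When $H=\max$, we also have $h=g^r$ for any $r$ that maximizes $\alpha_r$.

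Hence the closed sets $C_r=\{h=g^r\}$ cover $\mathbb R^n$, with $r\le K$ in case (b) and $r\le K+1$ in case (c). Lemma C.2 gives a positive, context-recursive model.

*The experiment.* Choose $(\ell,r,j)\in[m]\times[K]\times[2K]$ uniformly. In level $\ell$, set $a_r=4$, and set $c_e=10r$ for all $e\ni j$. Call a system value *high* if it exceeds $1/2$. Success means that all free variables of level $\ell$ are high and no variable of another level is high.

Suppose that all system noises have absolute value less than $1/2$. Then the earlier levels equal their noises and have $\gamma=1$. In level $\ell$ we have $H=\lambda_r=1$, so each free variable equals 1 plus its noise. The later levels have $\Gamma=0$ and equal their noises. So the model succeeds with probability tending to 1 as $\varepsilon\to0$.

Now fix a generator and a value of $L$, and consider its run without intervention. Let $v_\ell$ be the first node of level $\ell$ that it produces. Let $\ell^*$ be the level of the first high value, with $\ell^*=0$ if there is none.

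We claim that, for $\ell\ne\ell^*$, success in experiment $(\ell,r,j)$ requires $v_\ell$ to be a target. If it is not, the intervened run agrees with the unintervened run up to and including $v_\ell$. For success, $v_\ell$ must be high. The first high value of the unintervened run then occurs no later than $v_\ell$, so it also occurs in the intervened run. It lies in level $\ell^*\ne\ell$, and the generator fails. This proves the claim.

Given $\ell$, a node $a_s$ is a target with probability $1/K$. A node $c_e$ is a target with probability $2/(2K)=1/K$. Every generator therefore succeeds with probability at most $1/K+1/m$. By (3),

$$\Delta\ \ge\ 1-\frac1K-\frac1m-o(1)\qquad(\varepsilon\to0).$$

Let $\varepsilon\to0$ and then $m\to\infty$. Taking $K=k$ proves (b), in view of (a). Taking $K=k-1$ proves (c). ∎
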